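# MINIMAX ESTIMATION OF LOCATION VECTORS: THE FULL NORMAL RANGE OF SHRINKAGE UNDER FINITE VARIANCE

Claude

*Autonomous unpublished manuscript*

Let $X=\theta+Z$ be $p$-dimensional, $p\ge3$, where $Z$ has a known distribution with mean zero and nonsingular covariance matrix. Let the loss be a known positive definite quadratic form. No symmetry, density or higher moment is required. We construct a distribution for the point toward which a Baranchik–Berger estimator shrinks, and average the estimator over that point. For a bounded nondecreasing shrinkage function $r\ge0$, the averaged estimator is minimax if and only if $\sup r\le2(p-2)$. This is the range of normal theory, endpoint included. The choice $r=p-2$ maximizes, among all minimax estimators, the lower limit at infinity of the normalized risk improvement. The averaging cannot in general be omitted.

*Key words and phrases.* Minimax estimator, quadratic loss, location vector, Baranchik class, finite variance.

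**1. Introduction.** Suppose that $X=\theta+Z$, where $Z$ has mean zero and covariance matrix $\Sigma$, and that the loss is $(\delta-\theta)^tQ(\delta-\theta)$. When $Z$ is normal and $p\ge3$, the estimator

$$\delta(X)=X-\frac{r(q(X-\zeta))}{q(X-\zeta)}\,Q^{-1}\Sigma^{-1}(X-\zeta),\qquad q(x)=x^t\Sigma^{-1}Q^{-1}\Sigma^{-1}x,\tag{1.1}$$

is minimax for every target $\zeta$ and every nondecreasing $r$ with $0\le r\le2(p-2)$. (See Baranchik (1970) and Berger (1976a).)

Berger (1975), following Strawderman (1974), extended this to elliptical densities $f(z^t\Sigma^{-1}z)$. His Theorem 3 allows $r\le c(p-2)$, where $c=\inf_s\int_s^\infty f(t)\,dt/f(s)$. His Theorem 1 allows $r\le2/E[(Z^t\Sigma^{-1}Z)^{-1}]$ for normal mixtures, provided $r(s)/s$ is nonincreasing. Both bounds are below $2(p-2)$ unless $Z$ is normal, and $c$ vanishes for sufficiently light tails.

Most later work retains spherical or elliptical symmetry; see Brandwein and Strawderman (1978), Brandwein (1979), Bock (1985), and the survey of Brandwein and Strawderman (2012). Without such symmetry, James and Stein (1961) and Brown (1966) improved on $X$ under additional moment conditions. Explicit ranges were found by Shinozaki (1984) for independent coordinates with four moments, and by Xu (1997) for sign-invariant errors with three moments. Evans and Stark (1996) considered errors given by stopped Brownian motion. Fathi, Goldstein, Reinert and Saumard (2022), who question a step in that argument, treat the James–Stein estimator under conditions on a Stein kernel or a zero-bias transform. Berger (1976b) studied minimaxity for large $|\theta|$ in general location problems, under regularity conditions.

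This paper recovers the whole normal class, with its exact bound, for every distribution with a nonsingular covariance matrix. The one change in the estimator is that (1.1) is integrated over $\zeta$ against a fixed probability density. That density depends on the error distribution and on $Q$, but not on $r$, and the resulting estimator is not randomized. Section 3 constructs the density, proves minimaxity for $0\le r\le2(p-2)$, and gives examples.

Section 4 shows that the result is sharp for each error distribution. No density for $\zeta$ permits a larger bound on $r$, and no minimax estimator of any form has a larger lower limit of $q(\theta)$ times its risk improvement than ours has with $r=p-2$. We also give a density for which no nontrivial estimator (1.1) with bounded nondecreasing $r\ge0$ is minimax, so some change in (1.1) is unavoidable.

The density of Section 3 is widely spread, and the improvement near the origin may be small. Section 5 therefore gives a second construction, for independent coordinates and a diagonal loss. Its range of $r$ is generally shorter, but its improvement can be proportional to $p$.

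Several tools have earlier sources. Combining shrinkage toward many targets is the idea of George (1986), who used data-dependent weights in the normal case. The geometric series of convolution powers in Theorem 2 is a device found in Ruzsa and Székely (1983) and Pomatto, Strack and Tamuz (2020). Identity (2.4) is a variant of Stein's (1981) identity and of the zero-bias identity of Goldstein and Reinert (1997). The use of Dirichlet integrals in Section 4 is in the spirit of Brown (1971).

**2. Preliminaries.** Throughout, $p\ge3$, $EZ=0$, $E|Z|^2<\infty$, and $\Sigma$ and $Q$ are positive definite. Multiplying $X$ and $\theta$ by $Q^{1/2}$ reduces the loss to $|\delta-\theta|^2$, and we assume this has been done. Put

$$Y=\Sigma^{-1}X,\qquad\eta=\Sigma^{-1}\theta,\qquad W=\Sigma^{-1}Z .$$

An estimator is written $X+g(Y)$, with $g$ Borel measurable. Its improvement over $X$ is

$$\Delta_g(\eta)=E|Z|^2-E|Z+g(\eta+W)|^2 .$$

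The estimator $X$ is minimax with constant risk. Hence $X+g(Y)$ is minimax exactly when $\Delta_g\ge0$ everywhere.

For a finite scalar or matrix valued measure $K$, write $(Kg)(y)=\int K(du)\,g(y+u)$. Densities are identified with measures, and $K_1(K_2g)=(K_1*K_2)g$. The norm of a matrix is its operator norm. With $\zeta=0$, the estimator (1.1) is $X+v_r(Y)$, where

$$v_r(y)=-r(|y|^2)\,y/|y|^2,\qquad v_r(0)=0.\tag{2.1}$$

For a probability density $\kappa$, we study

$$\delta_{r,\kappa}(X)=X+(\kappa v_r)(Y)=X-\int\frac{r(|Y+u|^2)}{|Y+u|^2}(Y+u)\,\kappa(u)\,du .\tag{2.2}$$

This is the mean of (1.1) over $\zeta=-\Sigma U$, where $U$ has density $\kappa$.

Let $\mu$ be the distribution of $W$, and let $T$ be uniform on $(0,1)$ and independent of $Z$. Define

$$M(A)=E[WZ^t1_A(TW)],\qquad m(A)=\mu(A)+E[\,|W||Z|\,1_A(TW)] .\tag{2.3}$$

Then $m$ is a finite measure and $M(\mathbb R^p)=I$. Let $C_b^1$ denote the bounded functions with bounded continuous first derivatives. For $g\in C_b^1$, since $EZ=0$,

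$$E[Z^tg(\eta+W)]=E\sum_{i,j}W_iZ_j\,\partial_ig_j(\eta+TW)=\operatorname{div}(Mg)(\eta).\tag{2.4}$$

Consequently

$$\Delta_g=-2\operatorname{div}(Mg)-\mu|g|^2 .\tag{2.5}$$

For $0<\varepsilon<1$, call a positive $C^1$ probability density $\kappa$ *$\varepsilon$-flat* if

(i) $|\nabla\kappa|\le\lambda\kappa$ for some $\lambda$ with $\lambda E|W|\le\frac12$, and

(ii) $\int|\kappa(y-u)-\kappa(y)|\,m(du)\le\varepsilon\kappa(y)$ for every $y$.

Condition (i) gives $\kappa(y+w)\ge e^{-\lambda|w|}\kappa(y)$ for all $y,w$, so $\kappa$ is bounded. It also shows, by differentiating $\int\kappa(x-y)g(x)\,dx$ under the integral sign, that $\kappa g\in C_b^1$ whenever $\kappa|g|$ is bounded. Condition (ii) gives

$$(M*\kappa)(u)=\kappa(u)\,(I+H(u)),\qquad(\mu*\kappa)(u)=\kappa(u)\,(1+h(u)),\tag{2.6}$$

with $\|H\|\le\varepsilon$ and $|h|\le\varepsilon$. Comparing total masses shows that $EH(U)=0$ and $Eh(U)=0$.

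**3. Minimax estimators for distributions with finite variance.** We first give conditions on $\kappa$ under which the whole class (2.2) is minimax, and then show that they can always be met.

THEOREM 1. *Let $U$ have an $\varepsilon$-flat density $\kappa$. Suppose that*

$$E\min(1,|U|/R)\le C\,P(|U|\ge2R)\quad\text{for every }R>0,\tag{3.1}$$

*where $C\varepsilon\le1/5000$. Then $\delta_{r,\kappa}$ is minimax for every nondecreasing $r$ with $0\le r\le2(p-2)$.*

*More precisely, if $r$ is nondecreasing and $0\le r\le a$, where $p-2\le a\le2(p-2)$, then*

$$\Delta_{\kappa v_r}(\eta)\ge\bigl(2(p-2)-a\bigr)\,E\,\frac{r(|\eta+U|^2)}{|\eta+U|^2}\quad\text{for every }\eta.\tag{3.2}$$

*The inequality is strict unless $r\equiv0$.*

COMMENT. At $r\equiv2(p-2)$ the normal-theory improvement is zero, so it leaves no room for the error caused by nonnormality. Averaging creates a further improvement, equal to a variance. Flatness bounds the error by a small multiple of a mean absolute deviation, which can ordinarily be far larger than a variance. The heavy-tail condition (3.1) makes the two comparable. This is the content of the next lemma.

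For $\tau\ge0$ let $\xi_\tau(x)=x/|x|^2$ if $|x|>\tau$, and $\xi_\tau(x)=0$ otherwise.

LEMMA 1. *Let $U,U'$ be independent, with a common bounded density satisfying (3.1). Fix $\eta$ and $\tau$, and put $\xi=\xi_\tau(\eta+U)$, $\xi'=\xi_\tau(\eta+U')$ and $d=|\xi-\xi'|$. Then*

$$E[d\,(|\xi|+|\xi'|)]\le53\,C\,Ed^2 .$$

PROOF. Put $x=\eta+U$, $x'=\eta+U'$ and $R=\max(|x|,|U|)$. When $\xi$ and $\xi'$ are both nonzero,

$$d=\frac{|U-U'|}{|x||x'|}=|U-U'|\,|\xi|\,|\xi'| .\tag{3.3}$$

We claim that

$$d|\xi|\le2d^2+3|\xi|^2\min(1,|U'|/R)\qquad\text{when }|U|\le|U'|.\tag{3.4}$$

This is clear if $d\ge|\xi|/2$. Otherwise both vectors are nonzero and $|\xi'|\le3|\xi|/2$, so (3.3) gives $d\le3|\xi||U'|/|x|$. Hence $d\le3|\xi|\min(1,|U'|/|x|)$. This minimum equals $\min(1,|U'|/R)$ because $|U'|\ge|U|$, and (3.4) follows.

Next, $|U'|\ge2R$ implies $|\xi|\le2d$. This is trivial if either vector is zero. Otherwise $|U-U'|\ge R\ge|x|$, so $|x'|\le2|U-U'|$, and (3.3) applies. Using (3.1) conditionally on $U$, we obtain

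$$E[\,|\xi|^2\min(1,|U'|/R)]\le C\,E[\,|\xi|^2;\,|U'|\ge2R]\le4C\,Ed^2 .$$

By symmetry and (3.4),

$$E[d(|\xi|+|\xi'|)]\le2E[d^2+2d|\xi|;\,|U|\le|U'|]\le(5+48C)\,Ed^2 .$$

Finally, (3.1) forces $C\ge1$. □

PROOF OF THEOREM 1. Consider first the step function $r(s)=a\,1(s>\tau^2)$, for which $g=\kappa v_r=-a\,\kappa\xi_\tau$. Since $\kappa$ is bounded and $p\ge3$, the function $\kappa|\xi_\tau|^2$ is bounded. Thus $g\in C_b^1$ and (2.5) applies. Fix $\eta$ and use the notation of Lemma 1.

Put $N=M*\kappa$. Both $N$ and its first derivatives are continuous, bounded and integrable. On $|x|>\tau$ the Jacobian matrix of $\xi_\tau$ is $|\xi_\tau|^2I-2\xi_\tau\xi_\tau^t$. Integration by parts over that region gives

$$\begin{aligned}\operatorname{div}(N\xi_\tau)(\eta)&=-\sum_{i,j}\int_{|x|>\tau}(\partial_iN_{ij})(x-\eta)\,\frac{x_j}{|x|^2}\,dx\\&=\int\bigl[\,|\xi_\tau(x)|^2\operatorname{tr}N(x-\eta)-2\,\xi_\tau(x)^tN(x-\eta)\,\xi_\tau(x)\bigr]dx\\&\qquad+\tau^{-3}\int_{|x|=\tau}x^tN(x-\eta)\,x\,dS(x).\end{aligned}$$

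The surface term is absent when $\tau=0$, and otherwise it is nonnegative by (2.6). Therefore

$$-2\operatorname{div}(Mg)(\eta)\ge2a(p-2)E|\xi|^2+2a\,E\bigl[\,|\xi|^2\operatorname{tr}H(U)-2\xi^tH(U)\xi\,\bigr].\tag{3.5}$$

For the quadratic term of (2.5), introduce the variance

$$V(y)=(\kappa|\xi_\tau|^2)(y)-|(\kappa\xi_\tau)(y)|^2=\min_{b\in\mathbb R^p}\int\kappa(x-y)\,|\xi_\tau(x)-b|^2\,dx .$$

It is strictly positive. The second expression and (i) show that $V(\eta+w)\ge e^{-\lambda|w|}V(\eta)$. Since $Ee^{-\lambda|W|}\ge1-\lambda E|W|\ge\frac12$, it follows that $(\mu V)(\eta)\ge V(\eta)/2$. By (2.6),

$$(\mu|g|^2)(\eta)=a^2\bigl((\mu*\kappa)|\xi_\tau|^2-\mu V\bigr)(\eta)\le a^2E[(1+h(U))|\xi|^2]-\tfrac12a^2V(\eta).\tag{3.6}$$

Combining (2.5), (3.5) and (3.6),

$$\Delta_g(\eta)\ge a\bigl(2(p-2)-a\bigr)E|\xi|^2+\tfrac12a^2V(\eta)+E[\xi^tB(U)\xi],$$

where

$$B=2a\bigl((\operatorname{tr}H)I-2H\bigr)-a^2hI .$$

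We have $EB(U)=0$. Since $a\ge p-2$ and $p\ge3$,

$$\|B\|\le\varepsilon\bigl(2a(p+2)+a^2\bigr)\le11\,\varepsilon a^2 .$$

Because $\xi'$ is independent of $U$, $E[\xi'^{\,t}B(U)\xi']=0$. Also $Ed^2=2V(\eta)$. Lemma 1 now gives

$$\begin{aligned}|E[\xi^tB(U)\xi]|&=|E[\xi^tB(U)\xi-\xi'^{\,t}B(U)\xi']|\\&\le11\,\varepsilon a^2\,E[d(|\xi|+|\xi'|)]\le1166\,C\varepsilon\,a^2V(\eta)\le\tfrac14a^2V(\eta).\end{aligned}$$

Hence

$$\Delta_g(\eta)\ge a\bigl(2(p-2)-a\bigr)E|\xi|^2+\tfrac14a^2V(\eta),\tag{3.7}$$

which is (3.2), with strict inequality, for a step function.

For a general nondecreasing $r$ with $0\le r\le a$, there is a probability measure $\pi$ on $[0,\infty]$ such that

$$r(|x|^2)=a\int1(|x|>\tau)\,\pi(d\tau)$$

except at countably many values of $|x|$. Thus $\kappa v_r=\int(-a\,\kappa\xi_\tau)\,\pi(d\tau)$, where $\xi_\infty=0$. The improvement $\Delta_g$ is concave in $g$, so integrating (3.7) proves (3.2). The inequality is strict unless $\pi$ is concentrated at $\infty$. □

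THEOREM 2. *For every error distribution and every $\varepsilon\in(0,1)$, there is an $\varepsilon$-flat density satisfying (3.1) with $C=16$. In particular, with $\varepsilon=10^{-5}$, Theorem 1 applies to every distribution with mean zero and nonsingular covariance matrix.*

PROOF. Choose $b$ so that $t=m\{|u|>b\}\le\varepsilon/6$. Then choose $\lambda>0$ so that

$$\lambda E|W|\le\tfrac12,\qquad(e^{\lambda b}-1)\,m(\mathbb R^p)\le\varepsilon/2 .$$

Let $\nu$ be the restriction of $m$ to $\{|u|>b\}$, divided by $t$. (If $t=0$, let $\nu$ be the unit mass at $0$.) The probability measure

$$\gamma=\sum_{n\ge0}2^{-n-1}\nu^{*n}$$

satisfies $\nu*\gamma\le2\gamma$.

Let $A$ have distribution $\gamma$. Let $G$ be independent of $A$, with density proportional to $\exp[-(1+|y|^2)^{1/2}]$. For $L\ge1/\lambda$, the density $k$ of $A+LG$ is positive and $C^1$, and it satisfies $|\nabla k|\le\lambda k$ and $\nu*k\le2k$. Splitting the integral at $|u|=b$ gives

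$$\int|k(y-u)-k(y)|\,m(du)\le\bigl[(e^{\lambda b}-1)\,m(\mathbb R^p)+3t\bigr]k(y)\le\varepsilon k(y).$$

So $k$ is $\varepsilon$-flat. These densities and their gradients are bounded uniformly in $L$, and every countable mixture of them is therefore $\varepsilon$-flat as well.

Write $U_n=A+L_nG$, and start with $L_1=1/\lambda$ and $R_0=0$. Given $L_1,\dots,L_n$, choose first $R_n>R_{n-1}+1$ and then $L_{n+1}\ge1/\lambda$ so large that

$$E\min(1,|U_j|/R_n)\le2^{-n}\quad(j\le n),\qquad P(|U_{n+1}|\ge2R_n)\ge\tfrac12 .$$

Let $\kappa$ be the mixture of the densities of the $U_n$ with weights $2^{-n}$, $n\ge1$. If $R_{n-1}<R\le R_n$, the components with $j<n$ and those with $j\ge n$ each contribute at most $2^{1-n}$ in total to $E\min(1,|U|/R)$. On the other hand, $P(|U|\ge2R)\ge2^{-n-2}$. This proves (3.1) with $C=16$. □

In many cases a simpler density will do.

EXAMPLE 1. Suppose that, outside some ball, $Z$ has a density which is $O(|z|^{-p-2-\alpha})$ for some $0<\alpha<1$. This covers all distributions of bounded support, all log-concave densities, and all multivariate $t$ densities with finite variance. Then the Student density

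$$\kappa(u)=\text{const}\cdot b^\alpha(b^2+|u|^2)^{-(p+\alpha)/2}$$

satisfies the conditions of Theorem 1 for all large $b$.

Indeed, the expectation and the probability in (3.1) are both of order $\min(1,(b/R)^\alpha)$, so (3.1) holds with $C$ free of $b$. The gradient bound in (i) holds with $\lambda=(p+\alpha)/(2b)$.

For (ii), note from (2.3) that $m$ has a density $O(|u|^{-p-\alpha})$ outside a ball. Put $s=(b^2+|y|^2)^{1/2}$. On $|u|\le s/2$ the integrand in (ii) is at most a constant times $\kappa(y)\min(1,|u|/b)$. The region $|u|>s/2$ contributes at most

$$O(s^{-p-\alpha})+\kappa(y)\,m\{|u|>b/2\}=\kappa(y)\bigl[O(b^{-\alpha})+m\{|u|>b/2\}\bigr].$$

Thus (ii) holds with $\varepsilon\to0$ as $b\to\infty$.

EXAMPLE 2. Let $Z=\sigma Z_0$, where $Z_0$ is $N(0,\Sigma)$ and $\sigma$ is independent of it, with $E\sigma^2=1$ and $E\sigma^{-2}<\infty$. For $r\equiv a$, the unaveraged estimator has

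$$\Delta_{v_r}(0)=a\bigl(2(p-2)-aE\sigma^{-2}\bigr)E|\Sigma^{-1}Z_0|^{-2}.$$

So the bound $2(p-2)/E\sigma^{-2}$ in Theorem 1 of Berger (1975) cannot be raised for the class (1.1) as a whole. Averaging raises it to $2(p-2)$ and needs no condition on $r(s)/s$. For the multivariate $t$ distribution with three degrees of freedom, the range is tripled.

EXAMPLE 3. The error distribution need not be known exactly. Suppose only that it has mean zero and a given covariance matrix $\Sigma$, and that it is bounded above by a given finite measure with finite second moment. Compute $m$ and $E|W|$ from that measure, and carry out the construction of Theorem 2. The resulting $\kappa$ is $\varepsilon$-flat for every such distribution. The estimators of Theorem 1 are then minimax for all of them simultaneously.

**4. Limits on minimax shrinkage.** The next theorem applies to all minimax estimators, with no assumption on their form or smoothness. We use the sharp constant in Hardy's inequality: for $p\ge3$,

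$$\inf_{0\ne\phi\in C_c^\infty(\mathbb R^p)}\frac{\int|\nabla\phi|^2\,dy}{\int\phi^2|y|^{-2}\,dy}=\frac{(p-2)^2}4 .\tag{4.1}$$

THEOREM 3. *Let $X+g(Y)$ be minimax.*

(a) $\liminf_{|\eta|\to\infty}|\eta|^2\Delta_g(\eta)\le(p-2)^2$.

(b) *If $t_n|g(t_ny)|\to a/|y|$ for almost every $y$, along some sequence $t_n\to\infty$, then $a\le2(p-2)$.*

PROOF. Fix $\varepsilon\in(0,1)$, take an $\varepsilon$-flat density $k$, and put $\Gamma=k|g|^2$. Minimaxity gives $0\le\Delta_g\le E|Z|^2$ and $\mu|g|^2\le4E|Z|^2$. By (2.6),

$$(1-\varepsilon)\Gamma\le(\mu*k)|g|^2\le4E|Z|^2 .$$

Hence $kg\in C_b^1$. Put $v=M(kg)$. By (2.6) and the Cauchy–Schwarz inequality, $|v|\le(1+\varepsilon)\Gamma^{1/2}$. Fubini's theorem and (2.4), applied to $kg$, give

$$k\Delta_g=-2\operatorname{div}v-(\mu*k)|g|^2\le-2\operatorname{div}v-(1-\varepsilon)\Gamma .$$

Multiply by $\phi^2$, where $\phi\in C_c^\infty$, and integrate by parts. This yields

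$$\int(k\Delta_g)\phi^2+(1-\varepsilon)\int\Gamma\phi^2\le4(1+\varepsilon)\Bigl(\int\Gamma\phi^2\Bigr)^{1/2}\Bigl(\int|\nabla\phi|^2\Bigr)^{1/2}.$$

It follows that

$$\int(kF)\,\phi^2\le D\int|\nabla\phi|^2\tag{4.2}$$

in each of the two cases

$$F=\Delta_g,\quad D=\frac{4(1+\varepsilon)^2}{1-\varepsilon};\qquad\qquad F=|g|^2,\quad D=\frac{16(1+\varepsilon)^2}{(1-\varepsilon)^2}.$$

Applying (4.2) to $\phi(\cdot/t_n)$ and changing variables gives

$$\int k(u)\int t_n^2F(t_ny)\,\phi(y-u/t_n)^2\,dy\,du\le D\int|\nabla\phi|^2 .$$

Suppose that $\liminf_nt_n^2F(t_ny)\ge\ell/|y|^2$ almost everywhere. Fatou's lemma and (4.1) then imply $\ell\le D(p-2)^2/4$.

For (a), use the first case, with any $t_n\to\infty$ and any finite $\ell\ge0$ not exceeding the lower limit. For (b), use the second case with $\ell=a^2$. In both cases let $\varepsilon\to0$. □

COROLLARY. *Let $\kappa$ satisfy the conditions of Theorem 1, and let $r\ge0$ be bounded and nondecreasing. Then $\delta_{r,\kappa}$ is minimax if and only if*

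$$\sup r\le2(p-2).$$

*This condition remains necessary if $\kappa$ is replaced by any other probability density. For $\kappa$ as in Theorem 1 and $r\equiv p-2$, equality holds in Theorem 3(a).*

PROOF. Sufficiency is Theorem 1. For necessity, let $\kappa$ be any density, $a=\sup r$ and $g=\kappa v_r$. Put $w_t(y)=-r(t^2|y|^2)\,y/|y|^2$, so that

$$t\,g(ty)=\int w_t(y+u/t)\,\kappa(u)\,du .$$

For each $u$, the function $w_t(\cdot+u/t)$ converges to $-ay/|y|^2$ in $L^1$ on every ball as $t\to\infty$. Its $L^1$ norm on a given ball is bounded uniformly in $u$ and $t$. Hence $t\,g(ty)\to-ay/|y|^2$ locally in $L^1$, and almost everywhere along a sequence. Theorem 3(b) now applies.

For $r\equiv p-2$, inequality (3.2) gives $\Delta_g(\eta)\ge(p-2)^2E|\eta+U|^{-2}$. By Fatou's lemma, $\liminf|\eta|^2\Delta_g(\eta)\ge(p-2)^2$. □

Without averaging, the entire class can fail.

THEOREM 4. *For every $p\ge3$ there is a bounded error density, with independent symmetric coordinates and $\Sigma=I$, for which $X+v_r(X)$ is not minimax for any bounded nondecreasing $r\ge0$ other than $r\equiv0$.*

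PROOF. Let $Z=G+Se_1$, where $e_1$ is the first unit vector and $S,G_1,\dots,G_p$ are independent. Take $G_1$ uniform on $[-1,1]$ and the other $G_i$ uniform on $[-\sqrt3,\sqrt3]$. Put $R_n=\exp(4^n)$ and

$$P(S=R_n)=P(S=-R_n)=\frac{2^{-n}}{3R_n^2}\qquad(n\ge1),$$

with the remaining mass at $0$. Then $ES^2=2/3$ and $\Sigma=I$.

Let $a=\sup r>0$. Take $R=R_n$ with $n$ large, and define

$$\Phi(z)=\int_R^{2R}v_r(te_1+z)\,dt .$$

Minimaxity would imply $E[Z^tv_r(\theta+Z)]\le0$ for all $\theta$, and hence $E[Z^t\Phi(Z)]\le0$. The interchange of integrals is valid because

$$|v_r(te_1+Z)|\le a\,(G_2^2+G_3^2)^{-1/2},\tag{4.3}$$

and the right side is integrable and independent of $S$. We split $E[Z^t\Phi(Z)]$ into three parts.

On $\{|S|<R\}$ we have $|Z|\le R/2$. For $|z|\le R/2$ and $t\ge R$, the identity used in (3.3) gives

$$|v_r(te_1+z)-v_r(te_1)|\le\frac{2a|z|}{R^2}+\frac{r((t+|z|)^2)-r((t-|z|)^2)}R .$$

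Thus $|\Phi(z)-\Phi(0)|\le4a|z|/R$. Since $E[Z;\,|S|<R]=0$, this part is at least $-4ap/R$.

On $\{S=R\}\cup\{|S|>R\}$ we have $|te_1+Z|\ge|Z|/2$ for $R\le t\le2R$, so $|Z^t\Phi(Z)|\le2aR$. The event has probability at most $R^{-2}$. This part is therefore at least $-2a/R$.

On $\{S=-R\}$ we have $\Phi(Z)=\int_0^Rv_r(te_1+G)\,dt$ and $Z^t\Phi(Z)=-R\,\Phi_1(Z)+G^t\Phi(Z)$. The last term has conditional expectation $O(R)$, by (4.3). Moreover,

$$-\Phi_1(Z)=\frac12\int_{|G|^2}^{|Re_1+G|^2}\frac{r(s)}s\,ds\ge\frac12\int_{3p}^{(R-1)^2}\frac{r(s)}s\,ds=(a+o(1))\log R .$$

This part is at least $(a+o(1))\,2^n/(3R)$.

The sum of the three parts is positive for large $n$, a contradiction. □

**5. Minimax estimators for independent coordinates.** Suppose now that $Z_1,\dots,Z_p$ are independent in the reduced problem of Section 2. This holds if the original coordinates are independent and $Q$ is diagonal. Let $\mu_i$ be the distribution of $W_i$. Its zero-bias distribution $\mu_i^*$ has the bounded probability density $x\mapsto E[Z_i1(W_i>x)]$, and

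$$E[Z_i\phi(W_i)]=\int\phi'\,d\mu_i^*\qquad(\phi\in C_b^1).\tag{5.1}$$

By averaging each coordinate of $v_r$ differently, one obtains an exact divergence identity.

THEOREM 5. *Let $c>0$, and let $\alpha_i,\beta_i$ be probability measures on the line such that*

$$\rho_i:=\mu_i^**\alpha_i=\mu_i*\beta_i,\qquad c\,(\mu_i*\alpha_i)\le2\rho_i\qquad(i=1,\dots,p).\tag{5.2}$$

*Let $\rho$ be the product of the $\rho_i$. Let $K_i$ be the product measure whose $i$th factor is $\alpha_i$ and whose $j$th factor is $\beta_j$ for $j\ne i$. For nondecreasing $r$ with $0\le r\le c(p-2)$, define $g$ by $g_i=K_i(v_r)_i$. Then $X+g(Y)$ is minimax, and*

$$\Delta_g(\eta)\ge\int\frac{2r(|\eta+u|^2)}{|\eta+u|^2}\Bigl(p-2-\frac{r(|\eta+u|^2)}c\Bigr)\rho(du).\tag{5.3}$$

COMMENT. If $c\mu_i\le2\mu_i^*$, then (5.2) holds with $\alpha_i=\mu_i$ and $\beta_i=\mu_i^*$. For a symmetric density, this is condition (iii) of Berger's Theorem 3 in dimension one, imposed on each standardized coordinate separately.

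PROOF. Suppose first that $r$ is smooth, zero near $0$ and constant near $\infty$, so that $v=v_r\in C_b^1$. By independence, (5.1) and (5.2),

$$E[Z_ig_i(\eta+W)]=(\rho\,\partial_iv_i)(\eta).$$

By Jensen's inequality and (5.2),

$$E[g_i(\eta+W)^2]\le((\mu*K_i)v_i^2)(\eta)\le\frac2c\,(\rho\,v_i^2)(\eta).\tag{5.4}$$

Sum over $i$ and use $-\operatorname{div}v(y)=(p-2)r(|y|^2)/|y|^2+2r'(|y|^2)$. This gives (5.3).

A general $r$ is an almost everywhere limit of such nondecreasing functions $r_n$, with the same upper bound. Since $\rho$ has a bounded density and $p\ge3$, dominated convergence gives $(\rho|v_{r_n}-v_r|^2)(\eta)\to0$. The bound (5.4), applied to the differences, shows that the estimators converge in mean square. Hence (5.3) passes to the limit. □

EXAMPLE 4. Let the $Z_i$ be independent Student variables with $\nu>2$ degrees of freedom and density $f$. Then $\int_x^\infty tf(t)\,dt=(\nu+x^2)f(x)/(\nu-1)$, and the variance is $\nu/(\nu-2)$. The Comment applies with $c=2(\nu-2)/(\nu-1)$, whatever the dimension.

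EXAMPLE 5. Let the $Z_i+1$ be independent standard exponential variables. Then $\mu_i^*$ is the convolution of $\mu_i$ with the standard exponential distribution. Give $\alpha_i$ the density $e^x$ on $x<0$, and give $\beta_i$ the density $\frac12e^{-|x|}$. Since $\alpha_i\le2\beta_i$, condition (5.2) holds with $c=1$. Each $\rho_i$ has mean $0$ and variance $3$. For $r\equiv(p-2)/2$, (5.3) and Jensen's inequality give

$$\Delta_g(\theta)\ge\frac{(p-2)^2}{2(|\theta|^2+3p)} .$$

The two constructions serve different purposes. Section 3 applies to every distribution with a nonsingular covariance matrix, and gives the exact range of $r$ and the best constant at infinity. No attempt was made there to optimize the numerical constants that govern the spread of $\kappa$. Section 5 requires independence, but Example 5 shows that it can save a fixed fraction of the risk near the origin as $p$ grows. Admissibility is not claimed for either class.

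Finally, Section 3 applies directly to samples. Given several observations from a location family, let $X$ be Pitman's estimator. If its risk is finite, it is minimax and has the form $\theta+Z$, where $Z$ has mean zero and a distribution free of $\theta$. If the covariance matrix of $Z$ is nonsingular, Theorems 1 and 2 give minimax estimators for the sample problem for all nondecreasing $r$ with $0\le r\le2(p-2)$. Nothing about the shape of the distribution of $X$ has to be verified.
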